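\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gb}{g^{\mathrm{b}}}
\newcommand{\Qup}{\overline{Q}}
\newcommand{\Qlo}{\underline{Q}}

\title{Convergence of Adherence-Aware Q-learning\\ through Upper and Lower Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adherence-aware Q-learning computes recommendations for a human decision-maker (HDM) who follows them only with some unknown probability. This letter gives a short proof that the algorithm converges with probability 1 to the optimal Q-function. We show that the upper and lower limits of the iterates satisfy opposite Bellman inequalities. The upper limit is therefore at most the optimal value and the lower limit is at least the optimal value, so all three coincide. The proof needs no contraction, no fixed point theorem, and no result on stochastic approximation. It relies only on the $L^2$ martingale convergence theorem and, for the estimate of the adherence level, the strong law of large numbers.
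\end{abstract}

\section{Introduction}
When an algorithm advises a human decision-maker (HDM), the action carried out need not be the one recommended. Grand-Cl\'ement and Pauphilet \cite{grand} modeled this by a Markov decision process (MDP) in which the HDM accepts the advice with probability $\theta$ and otherwise falls back on a baseline law. Faros, Dave, and Malikopoulos \cite{faros} proposed a Q-learning algorithm for the case where neither $\theta$ nor the dynamics are known. Their main result \cite[Theorem 1]{faros} states that it converges with probability 1 under the usual conditions on the step sizes.

The argument in \cite{faros} ends with bounds on the conditional mean and variance of the update. These are the hypotheses of the stochastic approximation theorem in \cite{jaakkola}, so a complete proof along that route also contains the proof of that theorem. The running estimate of $\theta$ needs further care: it is unbiased, but its conditional mean given the past is in general not $\theta$.

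Convergence proofs for Q-learning fall mainly into two families. \textit{(1) Replaying the data:} Watkins and Dayan \cite{watkins} realized the iterates as the optimal values of an auxiliary MDP and compared it with the true one. A detailed version, which takes the Robbins--Monro theorem as given, appears in \cite{regehr}. \textit{(2) Tracking the distance to a fixed point:} In \cite{jaakkola,tsitsiklis,szepesvari}, the solution of the Bellman equation is obtained first, the noise is split off into a separate recursion, and the remaining error is then shown to shrink. Concise arguments of this kind are given in \cite{wainwright} for synchronous updates and in \cite{kara} for step sizes equal to inverse visit counts; see \cite{survey} for a recent survey. The work closest to ours is the theorem of Tsitsiklis \cite{tsitsiklis} for monotone maps. It assumes a unique fixed point and traps the iterates, by induction, between two sequences of bounds that converge to it.

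In this letter, we do not estimate the error at all. We pass to the upper and lower limits in the update rule and compare these two limits directly with the rewards that recommendation laws can earn. This pattern is borrowed from the method of half-relaxed limits for monotone numerical schemes \cite{perthame,souganidis}. An analogy between Q-learning and such schemes was drawn in \cite{yang} to discuss stability in a deterministic example.

The contribution is a proof of \cite[Theorem 1]{faros} (Theorem \ref{thm} below) from which two stages of the fixed point proofs are absent: (1) the construction of the fixed point and (2) the successive reduction of the error. What remains is a telescoping sum (Lemma \ref{lem:compare}) and a scalar averaging inequality (Lemma \ref{lem:average}), both proved in full. The proof covers asynchronous updates, history-dependent step sizes and exploration, and any strongly consistent estimate of $\theta$.

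Section \ref{sec:model} sets up the model, and Section \ref{sec:q} states the algorithm and proves its convergence. Section \ref{sec:examples} uses two small examples to explain the form of the statement, and Section \ref{sec:conclusion} closes the letter.

\section{Modeling Framework} \label{sec:model}

\subsection{Problem Formulation}
Let $(\X,\U,P,R,\lambda)$ be an MDP with finite state and action sets $\X$ and $\U$, transition probabilities $P(y\,|\,x,u)$, reward $R:\X\times\U\to\mathbb{R}$, and discount factor $\lambda\in[0,1)$. The HDM has a baseline law $\gb:\X\to\U$ and an adherence level $\theta\in[0,1]$. At time $t=0,1,\dots$, in state $X_t$, the HDM receives a recommendation $U_t^{\mathrm r}$ and draws $Y_t\in\{0,1\}$. The implemented action is $U_t=U_t^{\mathrm r}$ if $Y_t=1$, and $U_t=\gb(X_t)$ otherwise.

\begin{assumption} \label{ass:adherence}
Each $Y_t$ equals $1$ with probability $\theta$, independently of everything that precedes it, including $U_t^{\mathrm r}$.
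\end{assumption}

The value of a recommendation law $g$ and its Q-function are
\begin{align}
V^g(x)&=\E^g\Big[\sum_{t\ge0}\lambda^tR(X_t,U_t)\,\Big|\,X_0=x\Big],\\
Q^g(x,u)&=\E^g\Big[\sum_{t\ge0}\lambda^tR(X_t,U_t)\,\Big|\,X_0=x,\,U_0=u\Big],
\end{align}
where in $Q^g$ the first action is imposed and all later ones are chosen by the HDM. We set $V^*=\sup_gV^g$ and $Q^*=\sup_gQ^g$. The supremum may be taken over the maps $g:\X\to\U$, as in \cite{faros}, or over all randomized, history-dependent laws. The proof below is the same in both cases.

\begin{problem} \label{prob}
Given $\gb$, but neither $P$ nor $\theta$, learn $Q^*$ and a recommendation law $g$ with $V^g=V^*$.
\end{problem}

The learner observes transitions $(X_t,U_t,X_t')$ and their rewards. Let $(\F_t)$ be a filtration in which $\F_t$ contains everything that occurs before the successor state $X_t'$ is drawn. Thus $(X_t,U_t)$ is $\F_t$-measurable and $X_t'$ is $\F_{t+1}$-measurable.

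\begin{assumption} \label{ass:data}
For all $t$ and all $y\in\X$, we have $\mathbb{P}(X_t'=y\,|\,\F_t)=P(y\,|\,X_t,U_t)$.
\end{assumption}

This says only that the data come from the MDP. Recommendations made during learning may depend on the past in any way. Since we do not require $X_{t+1}=X_t'$, the state may also be reset between episodes.

\subsection{Preliminary Results}
Inequalities and limits of functions are taken entrywise, and $\|\cdot\|$ is the maximum norm. For $q:\X\times\U\to\mathbb{R}$ and $\eta\in[0,1]$, let
\begin{equation} \label{eq:H}
(H_\eta q)(x)=\eta\max_{v\in\U}q(x,v)+(1-\eta)\,q(x,\gb(x)).
\end{equation}
This expression is nondecreasing in $q$ and continuous in $\eta$. It satisfies $\|H_\eta q\|\le\|q\|$ and $H_\eta(q+c)=H_\eta q+c$ for constants $c$. A map $g:\X\to\U$ is \emph{greedy} for $q$ if $g(x)$ maximizes $q(x,\cdot)$ for every $x$.

We quote two textbook facts \cite[Ch.~12]{williams}. One is the strong law of large numbers for independent Bernoulli trials. The other is the $L^2$ martingale convergence theorem: if $(\xi_t)$ are martingale differences and $\sum_t\E[\xi_t^2]<\infty$, then $\sum_t\xi_t$ converges with probability 1.

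\section{Q-Learning Approach} \label{sec:q}
The algorithm of \cite{faros} estimates $\theta$ by the average $\theta_t$ of the first $t$ adherence indicators. By Assumption \ref{ass:adherence} and the strong law,
\begin{equation} \label{eq:theta}
\theta_t\in[0,1]\quad\text{and}\quad\theta_t\to\theta\ \text{ with probability 1}.
\end{equation}
We use nothing else about $\theta_t$. Starting from an arbitrary $Q_0$, the update rule \cite[Eq.~(7)]{faros} reads, in the notation \eqref{eq:H},
\begin{multline} \label{eq:update}
Q_{t+1}(x,u)=(1-\alpha_t(x,u))\,Q_t(x,u)\\
+\alpha_t(x,u)\big[R(x,u)+\lambda(H_{\theta_{t+1}}Q_t)(X_t')\big].
\end{multline}
The step size $\alpha_t(x,u)\in[0,1]$ is $\F_t$-measurable and vanishes unless $(x,u)=(X_t,U_t)$. The conditions imposed in \cite[Theorem 1]{faros} are that, with probability 1, for all $(x,u)$,
\begin{equation} \label{eq:steps}
\sum_t\alpha_t(x,u)=\infty,\qquad\sum_t\alpha_t(x,u)^2<\infty,
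\end{equation}
and that $R$ is bounded, which is automatic on a finite set.

\subsection{Proof of convergence}
We first show that a one-sided Bellman inequality yields a one-sided bound on $Q^*$. We then show how to pass to an upper limit in a recursion such as \eqref{eq:update}.

\begin{definition}
For $q:\X\times\U\to\mathbb{R}$, let
\begin{equation}
(\J q)(x,u)=R(x,u)+\lambda\sum_{y\in\X}P(y\,|\,x,u)\,(H_\theta q)(y).
\end{equation}
\end{definition}

The operator $\J$ averages the bracket in \eqref{eq:update} at the true adherence level; it is not the operator of \cite[Definition 1]{faros}. The first lemma is the classical verification argument of dynamic programming (cf.\ \cite[Sec.~6.2]{puterman}).

\begin{lemma} \label{lem:compare}
Let $q:\X\times\U\to\mathbb{R}$.
\begin{enumerate}
\item[(a)] If $q\ge\J q$, then $q\ge Q^*$ and $H_\theta q\ge V^*$.
\item[(b)] If $q\le\J q$, then $q\le Q^*$, and $H_\theta q\le V^g$ for every $g$ that is greedy for $q$.
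\end{enumerate}
\end{lemma}

\begin{proof}
Run any law $g$, either from $(X_0,U_0)=(x,u)$ or from $X_0=x$. Whenever $U_t$ is chosen by the HDM, Assumption \ref{ass:adherence} gives
\begin{equation} \label{eq:onestep}
\E[q(X_t,U_t)]\le\E[(H_\theta q)(X_t)].
\end{equation}
Using this at time $t+1$, we obtain for all $t\ge0$
\begin{equation*}
\E[R(X_t,U_t)+\lambda q(X_{t+1},U_{t+1})]\le\E[(\J q)(X_t,U_t)].
\end{equation*}
Subtract $\E[q(X_t,U_t)]$, multiply by $\lambda^t$, and sum over $t$. The terms in $q$ on the left telescope, leaving
\begin{multline} \label{eq:telescope}
\E\Big[\sum_{t\ge0}\lambda^tR(X_t,U_t)\Big]\le\E[q(X_0,U_0)]\\
+\sum_{t\ge0}\lambda^t\,\E[(\J q-q)(X_t,U_t)].
\end{multline}
In case (a), the last sum is nonpositive, so $Q^g\le q$ and, by \eqref{eq:onestep} at $t=0$, $V^g\le H_\theta q$ for every $g$. In case (b), take $g$ greedy for $q$. Then \eqref{eq:onestep} and \eqref{eq:telescope} are equalities and the last sum is nonnegative, so $Q^*\ge Q^g\ge q$ and $V^g\ge H_\theta q$.
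\end{proof}

In the second lemma, a single event of probability 1 serves all functions $f$. We may therefore choose $f$ after seeing the entire sample path. The proof absorbs the noise into the tail of a convergent series, a standard device in stochastic approximation (cf.\ \cite{kushner}).

\begin{lemma} \label{lem:average}
Under Assumption \ref{ass:data} and \eqref{eq:steps}, the following holds with probability 1. For every $(x,u)$, every $f:\X\to\mathbb{R}$, and every real sequence $(z_t)$ such that
\begin{equation} \label{eq:z}
z_{t+1}\le(1-\alpha_t(x,u))\,z_t+\alpha_t(x,u)f(X_t')
\end{equation}
for all large $t$, we have $\limsup_tz_t\le\sum_yP(y\,|\,x,u)f(y)$.
\end{lemma}

\begin{proof}
Fix $(x,u)$ and write $\alpha_t=\alpha_t(x,u)$. For $y\in\X$, the variables
\begin{equation*}
\xi_t(y)=\alpha_t\big(\mathbf{1}[X_t'=y]-P(y\,|\,x,u)\big)
\end{equation*}
are martingale differences with $|\xi_t(y)|\le\alpha_t$. For each integer $n\ge1$, the variables $\xi_t(y)\mathbf{1}[\alpha_0^2+\dots+\alpha_t^2\le n]$ are again martingale differences, and their squares sum to at most $n$. Their series thus converges with probability 1. By \eqref{eq:steps}, on almost every path there is an $n$ for which all these indicators equal $1$. Hence, with probability 1, $\sum_t\xi_t(y)$ converges for each of the finitely many triples $(x,u,y)$. Fix such a path on which \eqref{eq:steps} holds.

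Given $f$, let $m=\sum_yP(y\,|\,x,u)f(y)$. The tails
\begin{equation*}
e_t=\sum_{k\ge t}\alpha_k\big(f(X_k')-m\big)=\sum_yf(y)\sum_{k\ge t}\xi_k(y)
\end{equation*}
exist and tend to $0$. Let $\epsilon>0$ and $d_t=z_t+e_t-m-\epsilon$. Adding $e_{t+1}=e_t-\alpha_t(f(X_t')-m)$ to \eqref{eq:z} gives
\begin{equation*}
d_{t+1}\le(1-\alpha_t)d_t+\alpha_t(e_t-\epsilon)\le(1-\alpha_t)d_t
\end{equation*}
for all $t$ from some $N$ on. Thus $d_t\le d_N\prod_{k=N}^{t-1}(1-\alpha_k)$, and the product tends to $0$ because $\sum_k\alpha_k=\infty$. It follows that $\limsup_tz_t\le m+\epsilon$ for every $\epsilon>0$.
\end{proof}

\begin{theorem} \label{thm}
Under Assumptions \ref{ass:adherence} and \ref{ass:data} and conditions \eqref{eq:steps}, the iterates \eqref{eq:update} converge to $Q^*$ with probability 1. Moreover, with probability 1, $H_{\theta_t}Q_t\to V^*$, and for all large $t$ every law $g$ that is greedy for $Q_t$ satisfies $V^g=V^*$.
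\end{theorem}

\begin{proof}
Fix a path on which \eqref{eq:theta} and the conclusion of Lemma \ref{lem:average} hold. Let $B=\max\{\|Q_0\|,\|R\|/(1-\lambda)\}$. If $\|Q_t\|\le B$, the bracket in \eqref{eq:update} has modulus at most $\|R\|+\lambda B\le B$, so $\|Q_{t+1}\|\le B$ (as in \cite{gosavi}). Therefore
\begin{equation*}
\Qup=\limsup_{t\to\infty}Q_t\quad\text{and}\quad\Qlo=\liminf_{t\to\infty}Q_t
\end{equation*}
are finite.

Let $\epsilon>0$. Since $\X\times\U$ is finite, $\Qlo-\epsilon\le Q_t\le\Qup+\epsilon$ for all large $t$. Applying $H_{\theta_{t+1}}$ and using $\theta_{t+1}\to\theta$, we get, for all large $t$,
\begin{equation} \label{eq:squeeze}
H_\theta\Qlo-2\epsilon\le H_{\theta_{t+1}}Q_t\le H_\theta\Qup+2\epsilon.
\end{equation}
By \eqref{eq:update} and \eqref{eq:squeeze}, for each $(x,u)$, inequality \eqref{eq:z} holds with either of the choices
\begin{align*}
z_t&=Q_t(x,u), & f&=R(x,u)+\lambda H_\theta\Qup+2\epsilon,\\
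z_t&=-Q_t(x,u), & f&=-R(x,u)-\lambda H_\theta\Qlo+2\epsilon.
\end{align*}
Applying Lemma \ref{lem:average} and letting $\epsilon\to0$ yields
\begin{equation} \label{eq:subsuper}
\Qup\le\J\Qup\quad\text{and}\quad\Qlo\ge\J\Qlo.
\end{equation}
Lemma \ref{lem:compare} now gives $\Qup\le Q^*\le\Qlo$. Hence $Q_t\to Q^*$.

For the remaining claims, \eqref{eq:subsuper} has become $Q^*=\J Q^*$. By Lemma \ref{lem:compare}, $V^*\le H_\theta Q^*\le V^g\le V^*$ for every $g$ that is greedy for $Q^*$. In particular, $H_{\theta_t}Q_t\to H_\theta Q^*=V^*$. Finally, every strict inequality between two entries of $Q^*$ holds for $Q_t$ when $t$ is large, and a law that is greedy for $Q_t$ is then greedy for $Q^*$.
\end{proof}

\begin{remark}
The martingales in Lemma \ref{lem:average} contain only step sizes and transition indicators. This is why we need no moment bound on the iterates and no independence between $\theta_t$ and the data. Any estimate satisfying \eqref{eq:theta} may replace the sample average.
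\end{remark}

\section{Numerical Examples} \label{sec:examples}
Two points in the statement of \cite[Theorem 1]{faros} need interpretation. The following examples, which can be computed by hand, explain how we have read them. Both have a single state, omitted from the notation, and two actions $a$ and $b$, of which $b$ is the baseline.

\subsection{The first action}
The formula for $Q^*$ in \cite[Eq.~(12)]{faros} conditions only on the initial state, although $Q^*$ is then used as a function of state and action. Take $R(a)=1$, $R(b)=0$, $\lambda=0.9$, and $\theta=0.7$. It is optimal to recommend $a$ always, so $V^*=\theta/(1-\lambda)=7$, while $Q^*(a)=7.3$ and $Q^*(b)=6.3$. The limit of the table thus depends on the first action, as in our definition of $Q^*$. The quantity that conditions only on the state is $V^*$, and Theorem \ref{thm} recovers it too, as $0.7\cdot7.3+0.3\cdot6.3=7$.

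\subsection{The discount factor}
The model in \cite{faros} nominally admits $\lambda=1$, although its contraction argument requires $\lambda<1$. The theorem is false at $\lambda=1$. Indeed, if $R\equiv0$, then $Q^*\equiv0$, but \eqref{eq:update} leaves the initial table $Q_0\equiv1$ unchanged for any step sizes. The condition $\lambda<1$ therefore cannot be dropped.

\section{Concluding Remarks} \label{sec:conclusion}
We have proved that adherence-aware Q-learning converges by taking upper and lower limits in its update rule, once each. The Bellman equation and the existence of an optimal stationary recommendation law, which are usually established beforehand, come out as consequences. Setting $\theta_t=\theta=1$ gives a proof for classical Q-learning. The argument provides no rate of convergence, and it uses the finiteness of $\X\times\U$ in Lemma \ref{lem:average} and in \eqref{eq:squeeze}. A natural next step is to ask whether limits relaxed in the state variable as well, as in \cite{souganidis}, can handle continuous state spaces.

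\end{document}
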